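# Kernel Splitting Gradient Method for Nonlinear Semi-Supervised Ordinal Regression AUC Optimization at the Optimal Rate $n/T^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-supervised ordinal regression (S²OR) model can be trained by minimizing a regularized pairwise AUC risk in a reproducing kernel Hilbert space. The quadruply stochastic gradient method of Shi, Gu, Li and Huang approaches the minimizer with pointwise mean squared error $O(1/t)$ after $t$ iterations, which is $O(T^{-1/2})$ in the running time $T$. We give an algorithm for the same objective whose error on $n$ training instances is $\widetilde O(\min\{1/T,\ n/T^2\})$. It beats the Monte Carlo rate $1/T$ after polylogarithmically many passes over the data, long before the kernel matrix can be formed. The bound holds in the supremum norm, for every bounded kernel that can be evaluated and every smooth convex pairwise loss. It needs no bound on the derivative of the loss. For the squared loss, with kernel bound $\kappa$ and regularization parameter $\lambda$, we prove the pointwise rate $O((\kappa/\lambda)^3n/T^2)$. We also prove a lower bound that matches it in $n$, $T$, $\kappa$ and $\lambda$ for all adaptive algorithms based on kernel evaluations.

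## 1 Introduction

In ordinal regression the labels are ordered, and a model is naturally judged by how well it ranks the instances. When labels are scarce, unlabeled data should also contribute to the ranking criterion. Shi et al. (2020) achieve this by writing a problem with $k$ classes as $k-1$ binary semi-supervised AUC problems that share one ranking function. Their algorithm, QS³ORAO, minimizes the resulting empirical objective by doubly stochastic gradients (DSG) (Dai et al. 2014).

Their main theorem states that $\mathbb E|f_{t+1}(x)-f^*(x)|^2=O(1/t)$ at each training point $x$, where $f^*$ is the minimizer. Iteration $t$ evaluates all earlier random features, so the running time is $T=\Omega(t^2)$ and the error bound is of order $T^{-1/2}$. The theorem also assumes that the loss has bounded derivatives, which is false for the squared loss used by the algorithm.

Even iterations of constant cost would only turn this theorem into the Monte Carlo rate $1/T$. Methods with exact gradients converge geometrically, but one exact gradient reads all $n^2$ kernel entries. We determine the best possible rate in the range $n\ll T\ll n^2$ between these two cases.

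Our kernel splitting gradient method (KSG) rests on one construction. In time $O(nm)$, a kernel expansion with $n$ terms can be written *exactly* as an average of expansions with $2m$ terms, each with pointwise mean squared error $O(1/m^2)$. Because the average is exact, each of $n$ sampled training pairs can use its own independently chosen piece, and the errors cancel. This gives an unbiased gradient with variance $\widetilde O(1/(nm^2))$ at cost $T=O(nm)$. Table 1 compares the resulting rate with earlier ones.

**Table 1.** Squared error at cost $T$, for fixed $\kappa$ and $\lambda$. The Nyström and lower bound rows count only kernel evaluations.

| Method | Reference | Problem | Error measure | Rate |
|---|---|---|---|---|
| DSG | Dai et al. 2014 | pointwise losses | fixed point | $O(T^{-1/2})$ |
| QS³ORAO | Shi et al. 2020 | S²OR AUC | fixed point | $O(T^{-1/2})$ |
| Compress++ | Shetty et al. 2022 | integration | fixed integrand | $\widetilde O(1/T)$ |
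| Nyström | Musco and Musco 2017 | ridge regression | coefficients, relative | $\widetilde O(n^2/T^2)$ |
| KSG | Theorem 1, Corollary 1 | S²OR AUC, smooth loss | supremum | $\widetilde O(\min\{1/T,n/T^2\})$ |
| KSG | Theorem 2 | S²OR AUC, squared loss | fixed point | $O(n/T^2)$ |
| Lower bound | Theorem 3 | S²OR AUC, squared loss | fixed point | $\Omega(n/T^2)$ |

**Contributions.**

1. We construct an unbiased functional gradient of the S²OR AUC risk whose variance decays quadratically in its cost.
2. We prove the rate $O(n\log^2 n/T^2)$ in the supremum norm for all smooth convex pairwise losses. Here $T$ counts all operations, and the bound does not depend on the number of classes.
3. For the squared loss we remove the logarithm and prove that the pointwise rate is optimal, including its dependence on $\lambda$.

## 2 Related Works

### Semi-Supervised Ordinal Regression

Sakai, Niu and Sugiyama (2018) and Xie and Li (2018) introduced binary semi-supervised AUC risks that need no cluster assumption. Shi et al. (2019) optimized such a risk by DSG, and Shi et al. (2020) treated ordered classes. Both obtain the rate $O(1/t)$ at quadratic cost. Lin and Rosasco (2018) analyzed DSG for least squares regression without bounded gradients, and AlQuabeh, Mukhoty and Gu (2023) studied online kernelized pairwise learning. These last two works bound generalization error and regret, respectively. We keep the objective and the target $f^*$ of Shi et al. (2020).

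### Kernel Approximation

Random features (Rahimi and Recht 2008) approximate the kernel at the Monte Carlo rate. Kernel thinning compresses $N$ points to $\sqrt N$ points in nearly linear time, with squared integration error $\widetilde O(1/N)$ (Shetty, Dwivedi and Mackey 2022). It has been applied to regression by Gong, Choi and Dwivedi (2024). For particular kernels, density estimation structures use the coordinates of the data to speed up kernel linear algebra (Shah, Silwal and Xu 2025).

Cesa-Bianchi, Mansour and Shamir (2015) proved lower bounds on the number of kernel evaluations needed for learning. For ridge regression, relative error $\epsilon$ in the coefficient vector takes $\widetilde\Theta(nd_{\rm eff}/\epsilon)$ evaluations, where $d_{\rm eff}$ is the effective dimension (Musco and Musco 2017; Fernández, Woodruff and Yasuda 2019). Our squared error is smaller than that rate by a factor $n$. There is no conflict, since independent errors in the coefficients cancel in the function. Our hard instance borrows the light and heavy clusters of Fernández et al. The additional difficulty here is to prove hardness for a single function value.

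Several of our tools are classical:

- Treating a main part exactly and sampling the remainder was used for integral equations by Heinrich and Mathé (1993), and for trace estimation by Meyer et al. (2021).
- Multilevel Monte Carlo is due to Heinrich (1998) and Giles (2008).
- Our main part is built from Kaczmarz steps, analyzed by the telescoping argument of Cesa-Bianchi, Long and Warmuth (1996).
- The outer iteration is SVRG (Johnson and Zhang 2013) with increasingly accurate snapshot gradients, as in Frostig et al. (2015).
- Theorem 2 uses a covariance argument in the style of Bach and Moulines (2013).

To our knowledge, the splitting in Lemma 1, the resulting rate, and the lower bound are new.

## 3 Preliminaries

### Semi-Supervised Ordinal Regression AUC Optimization

The training instances $x_1,\dots,x_n$ are divided into nonempty classes $\mathcal D_1,\dots,\mathcal D_k$ and a nonempty unlabeled set $\mathcal D_u$. Repeated points are allowed. For $1\le j<k$, put $\mathcal D_n^j=\mathcal D_1\cup\dots\cup\mathcal D_j$ and $\mathcal D_p^j=\mathcal D_{j+1}\cup\dots\cup\mathcal D_k$.

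Let $\ell:\mathbb R^2\to\mathbb R$ be a surrogate loss, such as the squared loss $\ell(u,v)=(1-u+v)^2$. Write $R(\mathcal D,\mathcal D')$ for the average of $\ell(f(x),f(x'))$ over $\mathcal D\times\mathcal D'$. Given $\gamma^j\in[0,1]$, define

$$
F(f)=\frac1{k-1}\sum_{j=1}^{k-1}\Big[\gamma^jR(\mathcal D_p^j,\mathcal D_n^j)+(1-\gamma^j)\big(R(\mathcal D_p^j,\mathcal D_u)+R(\mathcal D_u,\mathcal D_n^j)\big)\Big].
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, with norm $\|\cdot\|$ and feature map $\varphi(x)=K(x,\cdot)$. We minimize

$$
\mathcal L(f)=F(f)+\frac\lambda2\|f\|^2 \tag{1}
$$

over $\mathcal H$. Up to an additive constant, this is the surrogate objective of Shi et al. (2020).

Let $\bar\gamma$ be the mean of the $\gamma^j$. The weights of all pairs in $F$ sum to $Z=2-\bar\gamma\in[1,2]$. With $\bar\ell=Z\ell$, we can therefore write

$$
F(f)=\mathbb E_{z\sim\mu}\,\bar\ell(f(z)),\qquad f(z):=(f(x_i),f(x_{i'}))\quad\text{for } z=(i,i'),
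$$

where $\mu$ is a probability distribution on pairs of indices.

### Kernel Expansions and Running Time

We store a function as an *expansion* $f=\sum_{i=1}^n\alpha_i\varphi(x_i)$. We write $\|f\|_1=\sum_i|\alpha_i|$ for the norm of the stored coefficients.

An arithmetic operation, a random draw, an evaluation of $\nabla\ell$, and an evaluation of $K$ each cost one unit of time. For the Gaussian kernel on $\mathbb R^d$, a kernel value and a random Fourier feature both take $O(d)$ operations, so this convention treats KSG and QS³ORAO alike. The data are stored in class order. After $O(k)$ preprocessing, a draw from $\mu$ takes $O(1)$ time.

## 4 Kernel Splitting Gradient Method

Throughout, $\kappa$ bounds $K(x,x)$ and $L$ is a Lipschitz constant of $\nabla\bar\ell$; see Assumptions 1 and 2. We set

$$
c=\frac{4\kappa L}{\lambda},\qquad
\Gamma=\begin{cases}1&\text{for the squared loss,}\\ 3+\log_2n&\text{otherwise.}\end{cases}
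$$

### Stochastic Functional Gradients

Let $h$ be a function, or just a table of values on the training instances. For $z=(i,i')$, put

$$
g_z(h)=\partial_1\bar\ell(h(z))\,\varphi(x_i)+\partial_2\bar\ell(h(z))\,\varphi(x_{i'}).
$$

Then $\nabla F(f)=\mathbb E_zg_z(f)$. One such gradient costs $O(n)$, because $f$ has $n$ terms. We reduce this cost by replacing $f$ with short expansions.

### Kernel Approximation

Let $f=\sum_i\alpha_i\varphi(x_i)$ and $1\le m\le n$. Put

$$
A=\|f\|_1,\qquad \varepsilon=\kappa A/m,\qquad B=\lceil 2n/m\rceil .
$$

If $A=0$, all pieces and tables below are zero. Otherwise we proceed as follows.

1. *Equalize.* Cut the $i$-th term of $f$ into $\lceil n|\alpha_i|/A\rceil$ equal terms. This gives at most $2n$ terms. Pad with zero terms at any training point until there are $Bm\le3n$ terms. Then $f=\frac1{Bm}\sum_{j=1}^{Bm}a_j\varphi(y_j)$, where $|a_j|\le3A$ and each $y_j$ is a training point.

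2. *Partition.* Divide the terms uniformly at random into $B$ blocks of size $m$. Let $u_b$ be the average of $a_j\varphi(y_j)$ over block $b$.

3. *Correct.* Independently of the partition, draw landmarks $w_1,\dots,w_m$ independently and uniformly from the list $(y_j)$. Define
$$
Q_s=I-\frac{\varphi(w_s)\otimes\varphi(w_s)}{\kappa},\qquad
P=\frac1m\sum_{s=0}^{m-1}Q_1\cdots Q_s,\qquad
f^b=f+P(u_b-f). \tag{2}
$$

The empty product is $I$. We call $f^1,\dots,f^B$ the *pieces* of $f$. From them we define approximations of increasing accuracy.

- The table $h^{-1}$ assigns to $x_i$ the point of the grid $\{-m\varepsilon,\dots,-\varepsilon,0,\varepsilon,\dots,m\varepsilon\}$ nearest to $f^1(x_i)$.
- For the squared loss, $J=1$ and $h^0$ is a uniformly random piece.
- For other losses, $J=1+\lceil\log_2B\rceil$. For $0\le l\le J-2$, the function $h^l$ is the average of $2^l$ independent uniformly random pieces. Finally, $h^{J-1}=f$.

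In both cases $J\le\Gamma$. With $N_l=\lceil n/(J2^l)\rceil$, the gradient estimate is

$$
\hat g=\mathbb E_z\,g_z(h^{-1})+\sum_{l=0}^{J-1}\frac1{N_l}\sum_{q=1}^{N_l}G_{l,q}. \tag{3}
$$

Given the pieces, the $G_{l,q}$ are independent. Each is a copy of $g_z(h^l)-g_z(h^{l-1})$ made with fresh independent draws of $z$, $h^l$ and $h^{l-1}$. The first term of (3) is computed exactly.

We call this procedure $\mathrm{Gradient}(f,m)$. For $m>n$, it returns the exact gradient $\nabla F(f)$.

### Update Rules

Let $\eta=1/(100c\lambda)$ and $\tau=\lceil10^4c\rceil$, so that $\eta\lambda\tau\ge100$. An epoch starts from an expansion $f_0$ and an estimate $\hat g$ of $\nabla F(f_0)$. With independent $z_s\sim\mu$, it computes

$$
f_{s+1}=(1-\eta\lambda)f_s-\eta\big[g_{z_s}(f_s)-g_{z_s}(f_0)+\hat g\big],\qquad 0\le s<\tau. \tag{4}
$$

Each step acts on the $n$ coefficients and costs $O(n)$.

### Algorithms

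**Algorithm 1 (KSG).** The input is an integer $m\ge m_0:=\lceil200c\Gamma\rceil$.

1. Set $p=\lceil\log_2(n+m)\rceil$ and $\tilde f_0=0$.
2. For $e=1,\dots,2p$:
   - Set $m_e=\max\{m_0,\lceil m2^{e-2p}\rceil\}$ and $f_0=\tilde f_{e-1}$.
   - Compute $\hat g=\mathrm{Gradient}(f_0,m_e)$ with fresh randomness.
   - Run (4) and set $\tilde f_e=\frac1\tau\sum_{s=0}^{\tau-1}f_s$.
3. Return $\hat f=\tilde f_{2p}$.

A prediction takes $n$ kernel evaluations. The ordinal thresholds do not enter (1), and can be fitted afterwards as in Shi et al. (2020).

## 5 Convergence Analysis

We use two assumptions. Proofs of the results in this section are in Appendix A.

**Assumption 1 (Smooth convex loss).** The function $\bar\ell$ is convex and its gradient is $L$-Lipschitz in the Euclidean norm $|\cdot|$. We enlarge $L$ if necessary so that $\lambda\le2\kappa L$, that is, $c\ge2$.

**Assumption 2 (Bounded kernel).** $K(x,x)\le\kappa$ for every $x$.

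The objective is then strongly convex and has a unique minimizer $f^*$. Put

$$
\Delta(f)=\mathcal L(f)-\mathcal L(f^*),\qquad M^2=\mathbb E_z|\nabla\bar\ell(f^*(z))|^2 .
$$

The number $M$ is always finite. If the derivatives of $\ell$ are bounded, it is at most the constant $M$ of Shi et al. (2020). For the squared loss one may take $L=8$, and

$$
M^2=8ZF(f^*)\le8Z\mathcal L(0)=8Z^2\le32. \tag{5}
$$

We bound the error of the pieces, then that of the gradient, and then that of one epoch.

**Lemma 1 (Error due to splitting).** Fix an expansion $f$ and $1\le m\le n$. The pieces (2) can be computed in total time $O(nm)$, as expansions with at most $2m$ terms each. They always satisfy $\frac1B\sum_bf^b=f$. For every fixed $x$ and $b$,
$$
\mathbb E|f^b(x)-f(x)|^2\le9\varepsilon^2=\frac{9\kappa^2\|f\|_1^2}{m^2}.
$$

**Lemma 2 (Error of the gradient).** Fix an expansion $f$ and $m\ge1$, and let $\varepsilon=\kappa\|f\|_1/m$. Then $\mathrm{Gradient}(f,m)$ takes time $O(nm)$. Its error $\xi=\hat g-\nabla F(f)$ has mean zero, and
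$$
\mathbb E\|\xi\|^2\le\frac{216\,\kappa L^2\Gamma^2\varepsilon^2}{n},\qquad
\big(\mathbb E\|\hat g\|_1^2\big)^{1/2}\le\sqrt2M+2\sqrt{L\Delta(f)}+60L\varepsilon .
$$

The error depends on the size of the coefficients, so we track that size together with the objective gap.

**Lemma 3 (Error due to random data).** Let $X_e=(L\,\mathbb E\Delta(\tilde f_e))^{1/2}$ and $Y_e=\lambda(\mathbb E\|\tilde f_e\|_1^2)^{1/2}$. Then
$$
X_e\le\frac{X_{e-1}}5+\min\Big\{\frac1{100},\frac{2c^{3/2}\Gamma}{m_e\sqrt n}\Big\}Y_{e-1},\qquad
Y_e\le\sqrt2M+6X_{e-1}+\frac{Y_{e-1}}8 .
$$
Moreover, $Y_e+20X_e\le4M$ for $p\le e\le 2p$.

These lemmas give the main result. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (Uniform convergence in expectation).** Under Assumptions 1 and 2, Algorithm 1 runs in time $O(nm+nc\Gamma\log(n+m))$ and satisfies
$$
\mathbb E\sup_x|\hat f(x)-f^*(x)|^2\le\kappa\,\mathbb E\|\hat f-f^*\|^2\le\frac{1600\,\kappa^2M^2c^2\Gamma^2}{\lambda^2\,nm^2}.
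$$
In particular, for every $T\ge Cnc\Gamma\log(nc)$, a suitable $m$ gives running time at most $T$ and
$$
\mathbb E\sup_x|\hat f(x)-f^*(x)|^2\le C\,\frac{\kappa^4L^2M^2}{\lambda^4}\cdot\frac{\Gamma^2n}{T^2}.
$$

**Remark 1.** With step parameter of order $1/\lambda$, the constant in Theorem 1 of Shi et al. (2020) is already at least of order $\kappa^4L^2M^2/\lambda^4$. Their factor $1/t$, of order $T^{-1/2}$, is replaced here by $\Gamma^2n/T^2$. The supremum also moves inside the expectation and ranges over the whole input space. At $T=n^{3/2}$, for example, their bound is of order $n^{-3/4}$, the Monte Carlo rate is $n^{-3/2}$, and ours is $\Gamma^2n^{-2}$.

Budgets too small to read the data are covered by subsampling.

**Corollary 1.** Let $N\ge c$. Draw $N$ independent pairs from $\mu$, and run Algorithm 1 on their empirical objective, with $2N$ in place of $n$ and with $m=m_0$. This takes time $O(k+cN\log^2N)$ and gives
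$$
\mathbb E\sup_x|\hat f(x)-f^*(x)|^2\le\frac{5\kappa^2M^2}{\lambda^2N}.
$$

For the loss and the error measure used by Shi et al. (2020), the same algorithm gains a further factor $\kappa/\lambda$.

**Theorem 2 (Squared loss).** Let $\ell$ be the squared loss, let $L=8$, and let Assumption 2 hold with $\lambda\le\kappa$. For every $x$, Algorithm 1 satisfies
$$
\mathbb E|\hat f(x)-f^*(x)|^2\le\frac{2\cdot10^6\,(\kappa/\lambda)^3}{nm^2}.
$$
Thus, for every $T\ge Cn(\kappa/\lambda)\log(n\kappa/\lambda)$, it attains error at most $C(\kappa/\lambda)^3n/T^2$ in time $T$.

**Remark 2.** Independent samples from an unknown spectral distribution cannot replace kernel values in these theorems. Take $k=2$, $\gamma^1=1$, one negative instance at $0$ and one positive instance at $1$. Let the random frequency be $\pi$ with probability $q$ and $0$ otherwise. For the squared loss, $f^*(1)=4q/(\lambda+8q)$. Estimating this from $T$ frequencies amounts to estimating a Bernoulli parameter. For fixed $\lambda$, the worst-case mean squared error is therefore $\Omega(1/T)$.

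## 6 Lower Bound

A *kernel query algorithm* knows the labels and all parameters of (1). It learns about the instances only by querying entries $K(x_i,x_{i'})$, and it returns an expansion. It may be randomized and adaptive, and its other computation is free. KSG is such an algorithm.

**Theorem 3 (Optimality).** There is an absolute constant $c_1>0$ with the following property. Let $\ell$ be the squared loss, and suppose that $2\le k\le n/2$, $\bar\gamma<1$, $\lambda\le\kappa/2$, and
$$
n\kappa/\lambda\le T\le10^{-5}n^2 .
$$
For every kernel query algorithm making at most $T$ queries, there are a problem with at most $n$ instances satisfying Assumption 2, and a training instance $x$, such that
$$
\mathbb E|\hat f(x)-f^*(x)|^2\ge c_1(1-\bar\gamma)^4\Big(\frac\kappa\lambda\Big)^3\frac n{T^2}.
$$
The problem can be chosen with one labeled instance per class.

The proof is in Appendix B.

**Remark 3.** Suppose $\bar\gamma$ is bounded away from $1$. By Theorems 2 and 3, the minimax pointwise error of kernel query algorithms is
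$$
\Theta\big((\kappa/\lambda)^3\,n/T^2\big)\qquad\text{for}\quad Cn(\kappa/\lambda)\log(n\kappa/\lambda)\le T\le10^{-5}n^2 .
$$
This holds whether $T$ counts kernel evaluations or all operations. An upper limit of order $n^2$ is necessary, since the full kernel matrix determines $f^*$.

## 7 Conclusion

The S²OR AUC objective can be minimized with mean squared error $\widetilde O(\min\{1/T,n/T^2\})$ in time $T$, uniformly over the input space and without bounded loss derivatives. For the squared loss, the pointwise rate is optimal up to a constant in the range of Remark 3.

For general smooth losses and fixed $\lambda$, a factor $\log^2n$ separates the two bounds, and we do not claim that the power of $\lambda$ in Theorem 1 is optimal. The lower bound is a worst case over kernels and does not cover algorithms that exploit the coordinates of the data. The results are theoretical, and the numerical constants have not been optimized.

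## Appendix A: Detailed Proof of Convergence Rate

We first record some standard facts. For $\delta\in\mathbb R^2$, the expansion $v=\delta_1\varphi(x_i)+\delta_2\varphi(x_{i'})$ satisfies

$$
\|v\|^2\le2\kappa|\delta|^2,\qquad\|v\|_1\le\sqrt2|\delta|. \tag{6}
$$

Hence $\mathcal L$ is smooth with constant $2\kappa L+\lambda\le c\lambda$. It is also $\lambda$-strongly convex, so

$$
\frac\lambda2\|f-f^*\|^2\le\Delta(f)\le\frac{c\lambda}2\|f-f^*\|^2,\qquad
2\lambda\Delta(f)\le\|\nabla\mathcal L(f)\|^2\le2c\lambda\Delta(f). \tag{7}
$$

Convexity and smoothness of $\bar\ell$ give
$$
|\nabla\bar\ell(a)-\nabla\bar\ell(b)|^2\le2L\big(\bar\ell(a)-\bar\ell(b)-\langle\nabla\bar\ell(b),a-b\rangle\big).
$$
Take $a=f(z)$ and $b=f^*(z)$, average over $z$, and use $\nabla F(f^*)=-\lambda f^*$. This yields

$$
\mathbb E_z|\nabla\bar\ell(f(z))-\nabla\bar\ell(f^*(z))|^2\le2L\Delta(f). \tag{8}
$$

### Proof of Lemma 1

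The $u_b$ average to $f$ and $P$ is linear, so the pieces average to $f$.

*Error.* Fix $x$. Put $v_0=\varphi(x)$ and $v_s=Q_sv_{s-1}$. The $Q_s$ are self-adjoint, so $\bar v:=P^*\varphi(x)=\frac1m\sum_{s<m}v_s$. Since $\|\varphi(w_{s+1})\|^2\le\kappa$,
$$
\|v_{s+1}\|^2\le\|v_s\|^2-\frac1\kappa\langle v_s,\varphi(w_{s+1})\rangle^2 .
$$
Summing gives $\sum_{s<m}\langle v_s,\varphi(w_{s+1})\rangle^2\le\kappa^2$.

Define the convex function $\Phi(v)=\frac1{Bm}\sum_j\langle v,\varphi(y_j)\rangle^2$. The landmark $w_{s+1}$ is uniform on the list and independent of $v_s$. Therefore $\sum_{s<m}\mathbb E\Phi(v_s)\le\kappa^2$, and convexity gives $\mathbb E\Phi(\bar v)\le\kappa^2/m$.

Now condition on the landmarks. The quantity $f^b(x)-f(x)=\langle u_b-f,\bar v\rangle$ is the error of a mean of $m$ samples, drawn without replacement from the numbers $a_j\langle\varphi(y_j),\bar v\rangle$. Its second moment is at most $9A^2\Phi(\bar v)/m$. Averaging over the landmarks gives $9A^2\kappa^2/m^2$.

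*Time.* For a block $b$, set $q_m=u_b$ and $q_s=u_b+Q_sq_{s+1}$ for $s=m-1,\dots,1$. Then $q_1=mPu_b$. Each $q_s$ equals $(m-s+1)u_b$ plus a combination of landmarks. One step therefore evaluates an expansion with at most $2m$ terms at one point, and costs $O(m)$.

Thus $o_b=Pu_b-u_b$ is obtained as a combination of landmarks in time $O(m^2)$. Finally,
$$
f^b=u_b+o_b-\frac1B\sum_{b'}o_{b'},
$$
which has at most $2m$ terms. The total time is $O(Bm^2)=O(nm)$. ∎

### Proof of Lemma 2

*Time.* We first show that $\mathbb E_zg_z(h)$ can be computed in time $O(nV)$ when the table $h$ takes at most $V$ values.

Let $H_p^j(v)$, $H_n^j(v)$ and $H_u(v)$ be the fractions of $\mathcal D_p^j$, $\mathcal D_n^j$ and $\mathcal D_u$ on which $h=v$. Prefix sums over the classes give all these fractions in time $O(nV)$, because $k\le n$. For $x_i\in\mathcal D_y$, the coefficient of $\varphi(x_i)$ in $\mathbb E_zg_z(h)$ is
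$$
\frac1{k-1}\sum_v\Big[\partial_1\ell(h(x_i),v)\sum_{j<y}\frac{\gamma^jH_n^j(v)+(1-\gamma^j)H_u(v)}{|\mathcal D_p^j|}
+\partial_2\ell(v,h(x_i))\sum_{j\ge y}\frac{\gamma^jH_p^j(v)+(1-\gamma^j)H_u(v)}{|\mathcal D_n^j|}\Big].
$$
For unlabeled $x_i$, the two inner sums become $\sum_j(1-\gamma^j)H_n^j(v)/|\mathcal D_u|$ and $\sum_j(1-\gamma^j)H_p^j(v)/|\mathcal D_u|$. All the inner sums can be tabulated in time $O(kV)$. Each coefficient then costs $O(V)$.

If $m>n$, evaluate $f$ on all instances and apply this routine with $V\le n$. The time is $O(n^2)=O(nm)$. In this case $\xi=0$, and the bound on $\|\hat g\|_1$ follows from (6) and (8).

From now on let $m\le n$. The first term of (3) costs $O(nm)$, since $V\le2m+1$. A sample at level $l$ costs $O(m2^l)$. This includes the exact top level, where $m2^{J-1}\ge n$. The samples together cost $O(\sum_lN_lm2^l)=O(nm+m2^J)=O(nm)$.

*Mean.* Given the pieces, the expectations in (3) telescope to $\mathbb E\,g_z(h^{J-1})$. For a general loss, $h^{J-1}=f$. For the squared loss, $g_z$ is affine and $h^0$ has conditional mean $f$. In both cases $\hat g$ has conditional mean $\nabla F(f)$.

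*Variance.* For every $i$ and every $-1\le l\le J-1$, we claim that

$$
\mathbb E|h^l(x_i)-f(x_i)|^2\le9\varepsilon^22^{-l}. \tag{9}
$$

For $l\ge0$, either $h^l=f$, or $h^l-f$ is a mean of $2^l$ terms that are independent and centered given the pieces. Lemma 1 then gives (9). For $l=-1$, the bound $|f(x_i)|\le\kappa A=m\varepsilon$ implies
$$
|h^{-1}(x_i)-f(x_i)|\le|f^1(x_i)-f(x_i)|+\varepsilon/2 .
$$
The second moment is thus at most $(3.5\varepsilon)^2\le18\varepsilon^2$.

By (9), for every fixed $z$ and $0\le l\le J-1$,

$$
\mathbb E|h^l(z)-h^{l-1}(z)|^2\le108\,\varepsilon^22^{-l}. \tag{10}
$$

Using conditional independence, conditional unbiasedness, (6) and (10), we obtain
$$
\mathbb E\|\xi\|^2\le\sum_l\frac{\mathbb E\|G_{l,1}\|^2}{N_l}
\le\sum_l216\,\kappa L^2\varepsilon^22^{-l}\,\frac{J2^l}n
=\frac{216\,\kappa L^2\varepsilon^2J^2}n .
$$

*Coefficients.* By (6), (8), (9) and Minkowski's inequality, the coefficient norm of the first term of (3) has root mean square at most
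$$
\sqrt2\big(M+\sqrt{2L\Delta(f)}+6L\varepsilon\big).
$$
By (10), level $l$ adds at most $\sqrt{216}\,L\varepsilon2^{-l/2}$. The claim follows because $6\sqrt2+\sqrt{216}/(1-2^{-1/2})<60$. ∎

### Proof of Lemma 3

Fix epoch $e$. Write $X=X_{e-1}$, $Y=Y_{e-1}$, $d_s=f_s-f^*$, $\Delta_s=\Delta(f_s)$, and $\xi=\hat g-\nabla F(f_0)$. Lemma 2 applies conditionally on $f_0$, with

$$
L\varepsilon=\frac{c\lambda\|f_0\|_1}{4m_e}. \tag{11}
$$

*Objective gap.* Write (4) as $d_{s+1}=d_s-\eta v_s$. Given the past, including $\hat g$, the vector $v_s$ has mean $\nabla\mathcal L(f_s)+\xi$. By (6), (7) and (8),
$$
\mathbb E_{z_s}\|v_s\|^2\le\|\nabla\mathcal L(f_s)+\xi\|^2+\mathbb E_z\|g_z(f_s)-g_z(f_0)\|^2
\le6c\lambda\Delta_s+2c\lambda\Delta_0+2\|\xi\|^2 .
$$
Strong convexity and Young's inequality give
$$
\langle\nabla\mathcal L(f_s)+\xi,d_s\rangle\ge\Delta_s-\frac{\|\xi\|^2}{2\lambda}.
$$
Since $\eta c\lambda=1/100$ and $c\ge2$, it follows that
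$$
\mathbb E\|d_{s+1}\|^2\le\mathbb E\|d_s\|^2-1.94\,\eta\,\mathbb E\Delta_s+0.02\,\eta\,\mathbb E\Delta_0+1.01\,\frac\eta\lambda\,\mathbb E\|\xi\|^2 .
$$
Sum over $s<\tau$ and use $\|d_0\|^2/(\eta\tau)\le0.02\,\Delta_0$. This gives
$$
\bar X^2:=\frac L\tau\sum_{s<\tau}\mathbb E\Delta_s\le\frac{X^2}{25}+\frac L\lambda\,\mathbb E\|\xi\|^2 .
$$

By Lemma 2 and (11), the last term is at most $4c^3\Gamma^2Y^2/(nm_e^2)$. It is zero if $m_e>n$. If $m_e\le n$, then $c\le n$ and $c\Gamma/m_e\le1/200$, so it is at most $(Y/100)^2$. Hence

$$
\bar X\le\frac X5+\min\Big\{\frac1{100},\frac{2c^{3/2}\Gamma}{m_e\sqrt n}\Big\}Y. \tag{12}
$$

Convexity gives $X_e\le\bar X$, which proves the first inequality.

*Coefficients.* Let $\delta_s=|\nabla\bar\ell(f_s(z_s))-\nabla\bar\ell(f_0(z_s))|$. By (4) and (6),
$$
\|f_{s+1}\|_1\le(1-\eta\lambda)\|f_s\|_1+\eta\|\hat g\|_1+\sqrt2\,\eta\delta_s .
$$
Summing over $s<\tau$ gives
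$$
\lambda\|\tilde f_e\|_1\le\frac\lambda\tau\sum_{s<\tau}\|f_s\|_1\le\frac{\lambda\|f_0\|_1}{100}+\|\hat g\|_1+\frac{\sqrt2}\tau\sum_{s<\tau}\delta_s .
$$
By (8), $\frac1\tau\sum_s\mathbb E\delta_s^2\le4(\bar X^2+X^2)$. Taking root mean squares and using Lemma 2, (11) and (12), we get
$$
Y_e\le\frac Y{100}+\Big(\sqrt2M+2X+\frac{15}{200}Y\Big)+3(\bar X+X)\le\sqrt2M+6X+\frac Y8 .
$$

*Joint bound.* Put $V_e=Y_e+20X_e$. The two inequalities give $V_e\le V_{e-1}/2+\sqrt2M$.

Since $\lambda f^*=-\mathbb E_zg_z(f^*)$, we have $\|f^*\|^2\le2\kappa M^2/\lambda^2$. By (7), $X_0\le cM/2$. Also $Y_0=0$, so $V_0\le10cM\le2^pM$. For $e\ge p$ we conclude that $V_e\le M+2\sqrt2M\le4M$. ∎

### Proof of Theorem 1

For $e>p$ we have $Y_{e-1}\le4M$ and $m_e\ge m2^{e-2p}$. Also $X_p\le M/5$, and $4^{-p}\le(n+m)^{-2}\le1/(m\sqrt n)$. Iterating Lemma 3 from epoch $p$ gives
$$
X_{2p}\le5^{-p}\,\frac M5+\frac{8Mc^{3/2}\Gamma}{m\sqrt n}\sum_{j\ge0}\Big(\frac25\Big)^j\le\frac{14Mc^{3/2}\Gamma}{m\sqrt n}.
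$$
By (7) and $c/L=4\kappa/\lambda$,
$$
\mathbb E\|\hat f-f^*\|^2\le\frac{2X_{2p}^2}{L\lambda}\le\frac{1568\,\kappa M^2c^2\Gamma^2}{\lambda^2nm^2}.
$$
The supremum bound follows from $|f(x)|^2\le\kappa\|f\|^2$.

Epoch $e$ costs $O(nm_e+n\tau)$, so the total time is $O(nm+nc\Gamma\log(n+m))$. We have
$$
\log_2(n+m)\le\log_2(nc)+\frac{2m}{nc},\qquad \Gamma=O(n).
$$
The time is therefore $O(nm)$ once $m\ge m_0\log_2(nc)$. Taking $m=\lfloor T/(C'n)\rfloor$ for a suitable absolute constant $C'$ proves the last statement. ∎

### Proof of Corollary 1

Treat the $2N$ endpoints of the sampled pairs as separate instances. The proof of Theorem 1 uses the form of $\mu$ only to draw pairs and to compute $\mathbb E_zg_z(h)$. For the uniform distribution on $N$ pairs, these tasks take time $O(1)$ and $O(N)$. So the theorem applies to the sampled objective $\mathcal L_N$ and gives the stated running time.

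Let $f_N$ be the minimizer of $\mathcal L_N$, and let $M_N$ be the corresponding value of $M$. The vector $\nabla\mathcal L_N(f^*)$ is a mean of $N$ independent centered terms. By (6),
$$
\mathbb E\|\nabla\mathcal L_N(f^*)\|^2\le2\kappa M^2/N .
$$
Strong convexity then gives $\mathbb E\|f_N-f^*\|^2\le2\kappa M^2/(\lambda^2N)$. Applying (7) and (8) to $\mathcal L_N$ gives
$$
\mathbb EM_N^2\le2M^2+\frac{2L}\lambda\,\mathbb E\|\nabla\mathcal L_N(f^*)\|^2\le\Big(2+\frac cN\Big)M^2\le3M^2 .
$$
Theorem 1 with $m=m_0$ yields $\mathbb E\|\hat f-f_N\|^2\le\kappa\,\mathbb EM_N^2/(50\lambda^2N)$. Combining the two errors gives $\mathbb E\|\hat f-f^*\|^2\le5\kappa M^2/(\lambda^2N)$. ∎

### Proof of Theorem 2

For a random element $d$ of $\mathcal H$, define the norm
$$
[d]=\sup_{\|v\|\le1}\big(\mathbb E\langle v,d\rangle^2\big)^{1/2},
$$
where $v$ is deterministic. Then $\mathbb E|d(x)|^2\le\kappa[d]^2$ for every $x$.

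For $z=(i,i')$, put
$$
\psi_z=\varphi(x_i)-\varphi(x_{i'}),\qquad H_z=2Z\,\psi_z\otimes\psi_z,\qquad H=\mathbb E_zH_z .
$$
Then $2Z\|\psi_z\|^2\le16\kappa$ and $g_z(f)-g_z(f')=H_z(f-f')$.

Fix an epoch $e>p$ and use the notation of the proof of Lemma 3. The update becomes
$$
d_{s+1}=Ud_s-\eta\xi-\eta\zeta_s,\qquad U=I-\eta(H+\lambda I),\qquad\zeta_s=(H_{z_s}-H)(d_s-d_0).
$$
Here $0\preceq U\preceq(1-\eta\lambda)I$, and the $\zeta_s$ are martingale differences. Unrolling gives

$$
d_s=U^sd_0-\eta\sum_{j<s}U^j\xi-\eta\sum_{j<s}U^{s-1-j}\zeta_j. \tag{13}
$$

*The second term of (13).* Each sample in (3) equals $2Z\omega\psi_z$, where $\omega^2\le2|h^0(z)-h^{-1}(z)|^2$. By (10), $\mathbb E[\omega^2\mid z,f_0]\le216\varepsilon^2$. There are $N_0=n$ samples, independent given the pieces. So for deterministic $v$,
$$
\mathbb E\langle v,\xi\rangle^2\le\frac{864\,\mathbb E\varepsilon^2}n\,\langle v,Hv\rangle .
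$$
This also holds when $m_e>n$, since then $\xi=0$.

The operator $\eta\sum_{j<s}U^j$ is a function of $H$ that lies between $0$ and $(H+\lambda I)^{-1}$. Moreover, $\sigma/(\sigma+\lambda)^2\le1/(4\lambda)$ for $\sigma\ge0$. Lemma 3 and (5) give $\mathbb E\varepsilon^2\le512\kappa^2/(\lambda m_e)^2$. The $[\cdot]$-norm of the second term is therefore at most
$$
\Big(\frac{216\,\mathbb E\varepsilon^2}{\lambda n}\Big)^{1/2}\le\nu_e:=\frac{333\,\kappa}{\lambda^{3/2}m_e\sqrt n}.
$$

*The third term of (13).* Let $D=\max_{s\le\tau}[d_s]$. Since $z_j$ is independent of $d_j-d_0$,
$$
\mathbb E\langle v,\zeta_j\rangle^2\le\mathbb E_z\big[4Z^2\langle v,\psi_z\rangle^2\,\mathbb E\langle\psi_z,d_j-d_0\rangle^2\big]\le16\kappa\,(D+[d_0])^2\langle v,Hv\rangle .
$$
We also have $\eta^2\sum_{j\ge0}U^jHU^j\preceq\eta I$ and $16\kappa\eta=1/200$. By orthogonality of martingale differences, the third term has $[\cdot]$-norm at most $(D+[d_0])/10$.

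*Contraction.* We have shown that
$$
[d_s]\le(1-\eta\lambda)^s[d_0]+\nu_e+\frac{D+[d_0]}{10}.
$$
Maximizing over $s$ gives $(D+[d_0])/10\le(2[d_0]+\nu_e)/9$. Averaging over $s<\tau$ then gives
$$
[\tilde f_e-f^*]\le\Big(\frac1{100}+\frac29\Big)[d_0]+\frac{10}9\nu_e\le\frac14[\tilde f_{e-1}-f^*]+2\nu_e .
$$

By Lemma 3, (5) and (7), $[\tilde f_p-f^*]^2\le2X_p^2/(L\lambda)\le1/\lambda$. Using $m_e\ge m2^{e-2p}$ and $\lambda\le\kappa$, we conclude that
$$
[\hat f-f^*]\le\frac{4^{-p}}{\sqrt\lambda}+\frac{666\,\kappa}{\lambda^{3/2}m\sqrt n}\sum_{j\ge0}2^{-j}\le\frac{1333\,\kappa}{\lambda^{3/2}m\sqrt n}.
$$
Squaring and multiplying by $\kappa$ proves the error bound. The running time is that of Theorem 1 with $\Gamma=1$ and $c=32\kappa/\lambda$. ∎

## Appendix B: Detailed Proof of the Lower Bound

Multiplying $K$ and $\lambda$ by the same number leaves $f^*$ unchanged. We may therefore assume $\kappa=2$ and $\lambda\le1$. Put
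$$
\rho=1-\bar\gamma,\qquad r=4\lceil500T/n\rceil,\qquad h=\lfloor n/(40r)\rfloor,\qquad N=9rh+1,\qquad\Lambda=\frac{N\lambda}{4\rho}.
$$
The assumed range of $T$ gives $2000T/n\le r\le2002T/n\le n/40$ and $r\lambda\ge4000$. Consequently,

$$
h\ge1,\qquad\frac n{80}\le rh\le\frac n{40},\qquad T\le\frac{r^2h}{22},\qquad16h\le\Lambda,\qquad2N+k\le n. \tag{14}
$$

### The Hard Instances

We use the linear kernel on the ball of radius $\sqrt2$ in $\mathbb R^{r+1}$, with orthonormal basis $e_0,\dots,e_r$. Call the colors $1,\dots,r/2$ *light* and the colors $r/2+1,\dots,r$ *heavy*. Draw hidden colors $\sigma_1,\dots,\sigma_{rh}$ independently and uniformly from $\{1,\dots,r\}$.

Class $y$ consists of the single instance $t_y\sqrt\lambda\,e_0$, where $t_y=-1$ for $y\le\lfloor k/2\rfloor$ and $t_y=1$ otherwise. The unlabeled set consists of the following $N$ vectors and their negatives:

- the vector $e_0$;
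- $16h$ copies of $\sqrt\lambda\,e_0+e_b$ for each heavy color $b$;
- the vectors $\sqrt\lambda\,e_0+e_{\sigma_i}$ for $1\le i\le rh$.

We bound the error at the training point $x=e_0$, averaged over $\sigma$. By conditioning on its random choices, we may assume that the algorithm is deterministic. We also let it know the construction, apart from $\sigma$.

### Reduction to a Scalar

Let $y_b$ be the number of copies of $\sqrt\lambda\,e_0+e_b$ among the $N$ vectors. Write $f=\langle w,\cdot\rangle$. The unlabeled set is symmetric, so $f$ has mean zero on it. Expanding the squares in (1) gives
$$
\mathcal L(f)=\text{const}-2\beta_1\sqrt\lambda\,w_0+\beta_2\lambda w_0^2+\frac\lambda2|w|^2+\frac{2\rho}N\Big[w_0^2+\sum_{b=1}^ry_b\big(\sqrt\lambda\,w_0+w_b\big)^2\Big].
$$
Here $\beta_1$ is the average over $j$ of $\mathbb E(t_p-t_n)$, and $\beta_2$ is the average of $\gamma^j\mathbb E(t_p-t_n)^2+2(1-\gamma^j)$. The variables $t_p$ and $t_n$ are the signs of uniformly random instances of $\mathcal D_p^j$ and $\mathcal D_n^j$.

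For each $j$ we have $\mathbb Et_p\ge0\ge\mathbb Et_n$, and one of these means has absolute value $1$. Hence $\beta_1\in[1,2]$. Also $\beta_2\in[0,4]$.

Minimizing first over $w_1,\dots,w_r$ and then over $w_0$, we find
$$
f^*(e_0)=\Psi(W):=\frac{\beta_1}{\sqrt\lambda\,(\beta_3+2\rho W/N)},\qquad W=\sum_{b=1}^r\frac{\Lambda y_b}{\Lambda+y_b}\in[0,N],
$$
where $\beta_3=\beta_2+\frac12+\frac{2\rho}{N\lambda}\in[\frac12,5]$. The function $\Psi$ does not depend on $\sigma$. On $[0,N]$ it is monotone, with $|\Psi'|\ge2\rho/(49\sqrt\lambda N)$.

The entries $K(e_0,x_i)$ do not depend on $\sigma$, so $\hat f(e_0)$ is determined by the answers to the queries. Clip it to $\Psi([0,N])$ and apply $\Psi^{-1}$. This gives an estimate $\hat W$ with

$$
|\hat f(e_0)-f^*(e_0)|\ge\frac{2\rho}{49\sqrt\lambda\,N}\,|\hat W-W|. \tag{15}
$$

### Many Colors Remain Hidden

Each kernel entry is either known in advance or determined by one test. The test has the form "$\sigma_i=b$?" or "$\sigma_i=\sigma_{i'}$?" with $i\ne i'$.

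We give the algorithm extra information. After a positive answer, we reveal the colors of the indices in that test. We also reveal the color of any index that has taken part in $r/4$ tests.

At every stage, each unrevealed index has taken part in fewer than $r/4$ tests, all answered negatively. Given the transcript, $\sigma$ is uniform on the assignments that agree with the revealed colors and the negative answers. Given also all other colors, an unrevealed $\sigma_i$ is therefore uniform on a set $\mathcal A_i$ that omits at most $r/4$ colors.

A test that involves an unrevealed index is thus positive with conditional probability at most $4/(3r)$. Positive answers reveal at most $8T/(3r)$ indices in expectation. At most $8T/r$ indices take part in $r/4$ tests. Let $\mathcal I$ be the set of indices still unrevealed at the end. By (14),

$$
\mathbb E|\mathcal I|\ge rh-\frac{11T}r\ge\frac{rh}2. \tag{16}
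$$

### The Posterior Variance

Fix a final transcript. All expectations in this subsection are conditional on it.

For $i\in\mathcal I$, let $p_i$ be the fraction of light colors in $\mathcal A_i$. It is a function of the other colors and lies in $[\frac13,\frac23]$. Define
$$
s_i=\mathbf 1\{\sigma_i\text{ is light}\}-p_i,\qquad S=\sum_{i\in\mathcal I}s_i .
$$
Then $\mathbb E[s_i\mid\sigma_{-i}]=0$, where $\sigma_{-i}$ denotes all colors other than $\sigma_i$. We show that $S$ has small variance and large covariance with $W$.

*Variance of $S$.* Let $i\ne j$ be in $\mathcal I$. If they were never tested against each other, then $s_j$ is a function of $\sigma_{-i}$, and $\mathbb Es_is_j=0$.

Otherwise, define $p_j'$ like $p_j$, but without the constraint $\sigma_j\ne\sigma_i$. Removing this constraint adds at most one color to $\mathcal A_j$, so $|p_j-p_j'|\le4/(3r)$. Since $\mathbf 1\{\sigma_j\text{ is light}\}-p_j'$ is a function of $\sigma_{-i}$, we get $|\mathbb Es_is_j|\le4/(3r)$.

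Each $i$ has at most $r/4$ such partners, and $\mathbb Es_i^2\le1/4$. Therefore

$$
\mathbb ES^2\le\Big(\frac14+\frac13\Big)|\mathcal I|\le|\mathcal I|. \tag{17}
$$

*Covariance with $W$.* Fix $i\in\mathcal I$ and $\sigma_{-i}$. Let $y_b^-$ be the counts with index $i$ removed. As a function of $\sigma_i$,
$$
W=\text{const}+\delta(y^-_{\sigma_i}),\qquad\delta(y)=\frac{\Lambda^2}{(\Lambda+y)(\Lambda+y+1)}.
$$

A heavy color has $y_b^-\ge16h$. Since $16h\le\Lambda$ and $(1+t)^{-2}\le1-3t/4$ on $[0,1]$, it satisfies $\delta(y_b^-)\le1-12h/\Lambda$.

The set $\mathcal A_i$ contains at least $r/4$ light colors. Their counts sum to at most $rh$, so their average count is at most $4h$. Since $\delta(y)\ge1-(2y+1)/\Lambda$, the average of $\delta(y_b^-)$ over these colors is at least $1-9h/\Lambda$. Hence
$$
\mathbb E[Ws_i\mid\sigma_{-i}]\ge p_i(1-p_i)\frac{3h}\Lambda\ge\frac{2h}{3\Lambda}.
$$

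Summing over $i$ gives $\operatorname{Cov}(W,S)\ge2h|\mathcal I|/(3\Lambda)$. By (17) and the Cauchy–Schwarz inequality,

$$
\operatorname{Var}(W\mid\text{transcript})\ge\frac{4h^2|\mathcal I|}{9\Lambda^2}. \tag{18}
$$

This holds trivially when $\mathcal I$ is empty.

### Proof of Theorem 3

The estimate $\hat W$ is a function of the transcript. By (16) and (18),
$$
\mathbb E(\hat W-W)^2\ge\frac{2rh^3}{9\Lambda^2}.
$$
Insert this into (15), and use $\Lambda=N\lambda/(4\rho)$ and $N\le10rh$. For absolute constants $c',c''>0$,
$$
\mathbb E|\hat f(e_0)-f^*(e_0)|^2\ge\frac{4\rho^2}{49^2\lambda N^2}\cdot\frac{32\rho^2rh^3}{9N^2\lambda^2}
\ge\frac{c'\rho^4}{\lambda^3\,r^2\,(rh)}
\ge\frac{c''\rho^4\,n}{\lambda^3T^2}.
$$
The last step uses $r\le2002T/n$ and $rh\le n/40$.

The bound holds on average over $\sigma$ and the random choices of the algorithm, so it holds for some fixed $\sigma$. Undoing the scaling of $K$ and $\lambda$ proves the theorem. ∎
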